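# The Price of Negligibility: Limits of Timing Side-Channel Tests on Changing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Developers who validate constant-time code by measurement need to know how many measurements to take. The SILENT test of Dunsche et al. ignores quantile differences up to a threshold $\Delta$. At noise scale $\sigma$, it finds a leak of size $\mu>\Delta$ from on the order of $\sigma^2/(\mu-\Delta)^2$ measurements. It assumes a stationary system, and its authors leave changing systems open.

In this work, we show how far such a guarantee can be extended. Our system passes through $R$ regimes, each producing independent measurements with densities of order $1/\sigma$ on an interval. A test must accept if no regime leaks more than $\Delta$. It must reject if half of the regimes leak at least $\mu$, at quantiles that may differ between regimes. Suppose that $\sigma/\mu$ exceeds an explicit bound depending on $R$ and $\mu/\Delta$. Then, in units of $\sigma^2/\mu^2$, the optimal sample size is $\Theta(\sqrt R)$ for $\Delta=0$, but $R\exp(-\Theta(\sqrt{\log R}))$ for every fixed finite ratio $\mu/\Delta>1$. For $\mu/\Delta=R^a$ with fixed $a>0$, we determine it up to constant factors. The threshold is free exactly when $a\ge 1/6$, and there are infinitely many phase transitions below this value. Finally, at a fixed ratio and with unlimited regimes, the shortest usable regime has $\Theta(\log(\sigma/\mu))$ measurements as $\sigma/\mu\to\infty$.

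## 1 Introduction

Kocher [14] showed that running time can reveal cryptographic keys. Statistical tools such as dudect [17] and RTLF [7] look for these leaks by comparing the timings of two input classes. SILENT [6] lets the developer declare small leaks negligible, permits the leak to sit at an unknown quantile, and estimates the necessary sample size in advance.

**Changing Systems.** The guarantees of SILENT need stationarity, while network load and clock frequency can change during a long experiment. Dunsche et al. propose, as future work, to locate the changes and then account for them in the test. We give the tester the change points for free and ask what the second step costs.

Our results concern the model of Section 5: independent measurements, densities bounded above and below, and a leak in at least half of the $R$ regimes. For the first two questions below, we also assume that noise dominates the leak (Assumption 2), and we count measurements in units of $\sigma^2/\mu^2$.

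**Negligible Side Channels.** For a fixed ratio $\mu/\Delta$, testing each regime separately costs order $R$. For $\Delta=0$, combining the regimes reduces this to order $\sqrt R$. One might expect the same saving when the leak is, say, a hundred times the threshold.

> **RQ1:** Does a large constant gap between $\Delta$ and $\mu$ let a test combine evidence across regimes efficiently?

It does not. For every fixed ratio, the cost is $R\exp(-\Theta(\sqrt{\log R}))$. No test saves even a factor $R^{0.01}$ over separate testing once $R$ is large.

**Small Thresholds.** The cost must therefore move from almost $R$ to $\sqrt R$ as $\Delta$ shrinks.

> **RQ2:** How small must the threshold be to come at no cost, and what does a larger one cost?

For $\Delta=\mu R^{-a}$ with fixed $a>0$, the cost has order

$$\max_{d=2,4,6,\dots}\Big(R\,(\Delta/\mu)^{d-2}\Big)^{1-1/d}.$$

This equals $\sqrt R$ exactly when $a\ge 1/6$. Each even $d$ attains the maximum on its own interval of values of $a$.

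**Short Regimes.** A tester can often prolong an experiment, but cannot make the system stay stable for longer.

> **RQ3:** Can more regimes always compensate for shorter ones?

They cannot. At a fixed ratio, a regime must contain order $\log(\sigma/\mu)$ measurements. Below this length, a negligible and a leaking random system can produce identically distributed data.

**High-level statistical idea.** We divide the timing distribution into $N$ cells and displace the quantiles within each cell. Many displacements of size at most $\Delta$ can imitate the low moments of a few displacements of size $\mu$. Matching more moments requires exponentially more cells. But a displacement in a narrow cell changes the density more, which makes it easier to see. Balancing the two effects gives the lower bound. Our test examines many resolutions and uses a different moment at each.

**Contributions.** In the model described above:

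- We prove a finite-sample lower bound for all tests and all ratios $\mu/\Delta>1$ (Theorem 1).
- We give a test that matches it up to constants for polynomial ratios, and up to the constant in front of $\sqrt{\log R}$ for fixed ratios (Theorem 2).
- We determine the order of the shortest usable regime at each fixed ratio (Theorem 3).

## 2 Background

**Leak Size.** Let $\mathcal D_\sigma$ be the set of distributions supported on a compact interval, with a density between $1/(2\sigma)$ and $2/\sigma$ on that interval. The interval is arbitrary, and its length is at most $2\sigma$. The quantile function $u\mapsto q_u^P$ of $P\in\mathcal D_\sigma$ is $2\sigma$-Lipschitz on $[0,1]$. The size of the leak between $P$ and $Q$ is

$$L(P,Q)=\max_{u\in[0,1]}|q_u^P-q_u^Q|.$$

This is the distance used by SILENT, taken over all quantile levels. A null hypothesis of the form $L\le\Delta$ is called a *relevant hypothesis*.

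**Reliable Tests.** We call a possibly randomized test *reliable* if its type-1 and type-2 errors are both at most $0.1$, uniformly over the hypotheses. These are the values used in most experiments of [6]. The definition is symmetric, so our results also cover reversed hypotheses.

**Chebyshev Polynomials.** For $\rho>1$, put $\beta=\operatorname{arccosh}\rho$. The Chebyshev polynomial of degree $D$ satisfies $T_D(\rho)=\cosh(D\beta)$, and

$$\rho^D\le T_D(\rho)\le(2\rho)^D,\qquad \tfrac12e^{\beta D}\le T_D(\rho)\le e^{\beta D}.\tag{1}$$

We set $T_0(\infty)=1$ and $T_D(\infty)=\infty$ for $D>0$. Logarithms are natural, and $x_+=\max\{x,0\}$.

## 3 Shortcomings of Prior Work

**Stationarity.** The power analysis of SILENT [6] concerns one pair of distributions and contains no lower bound. Ge and Liu [9] analyze its web experiment with a threshold and allow certain forms of non-stationarity. Their target is an average difference of means, in which leaks from different regimes can cancel.

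**One Parameter per Regime.** The closest lower bounds are those of Juditsky and Nemirovski [12] and Blanchard et al. [1] for testing many inequalities. The bound in [1] is nearly linear in the number $R$ of coordinates. Its violations, however, are only a fraction of order $1/\log^2R$ of the range of the null prior. In our terms, $\mu/\Delta$ tends to one. At a fixed ratio and with one Gaussian mean per regime, an even moment of fixed degree already saves a power of $R$. Our nearly linear bound holds at every fixed ratio because it also exploits the unknown location and width of the leak.

**Fixed Norms.** Canonne et al. [3] and Kania et al. [13] quantify the cost of tolerance in total variation and in $\ell_p$ norms. In our problem no single dimension or exponent is given. The hardest resolution and the best moment both depend on $R$ and $\mu/\Delta$, and this produces the phase transitions.

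## 4 Motivating Examples

**Pooling All Measurements.** Suppose the two classes have distributions $(P,Q)$ in half of the regimes and $(Q,P)$ in the others. The pooled distributions are equal, although every regime leaks $L(P,Q)$. An attacker may be able to work within one regime, so we impose the threshold on each regime.

**Testing Each Regime.** The empirical distribution function of $m$ independent observations has uniform error above $x$ with probability at most $2e^{-2mx^2}$ [16]. By Lemma 2 in Appendix C, $O(\sigma^2/(\mu-\Delta)^2)$ measurements therefore classify one regime with error $0.01$ when $\mu\le\sigma$. Rejecting when more than a quarter of the regimes are flagged gives a reliable test with $O(R\sigma^2/(\mu-\Delta)^2)$ measurements. We ask how much of the factor $R$ can be removed.

## 5 Relevant Hypothesis Tests over Many Regimes

Fix $R\ge2$ and $0\le\Delta<\mu$. Write $\rho=\mu/\Delta\in(1,\infty]$ and $\gamma=\mu-\Delta$.

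**Assumption 1.** In regime $r=1,\dots,R$, we observe $X_{r,1},\dots,X_{r,m}\sim P_r$ and $Y_{r,1},\dots,Y_{r,m}\sim Q_r$, where $P_r,Q_r\in\mathcal D_\sigma$ are unknown. All observations are independent. The tester knows $\sigma$, $\mu$, $\Delta$ and the regime of each observation.

We test

$$H_0:\ L(P_r,Q_r)\le\Delta\ \text{ for all } r$$

against

$$H_1:\ L(P_r,Q_r)\ge\mu\ \text{ for at least } R/2 \text{ values of } r.$$

Let $m^*$ be the least $m$ for which a reliable test exists. The optimal sample size per class is $n^*=Rm^*$. The possible gain from combining regimes is governed by

$$\Gamma=\min_{d=2,4,6,\dots}R^{1/d}\,T_{d-2}(\rho)^{1-1/d}.\tag{2}$$

The minimum is attained, and $1<\Gamma\le\sqrt R$.

**Assumption 2.** Noise dominates the leak: $\sigma\ge100\,\mu\,(\Gamma+\log R)$.

For fixed finite $\rho$, the required bound on $\sigma/\mu$ is $R^{o(1)}$.

### 5.1 Algorithm

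We measure time in units of $\sigma$. The test has integer parameters $b\ge2$ and $J\ge1$, and even degrees $d_1,\dots,d_J\ge2$. Put $N_j=b^j$ and $w=m/4$. For counts $U,V$ and an offset $\zeta$, define

$$\Psi_d(U,V,\zeta)=\frac{\partial^d}{\partial x^d}\Big[e^{\zeta x}(1+x/w)^U(1-x/w)^V\Big]_{x=0}.$$

**Algorithm 1 (one direction).**

1. In each regime, set $X_{r,1}$ aside. From the other observations of each class, take disjoint *pilot* and *main* samples. All sample sizes are independent Poisson variables with mean $w$. If the data do not suffice, return "No Violation".
2. For $j=1,\dots,J$, divide the window $[X_{r,1}-2,X_{r,1}+2]$ into $N_j$ closed cells of equal length. These form layer $j$. Each cell $B$ of a layer $j\ge2$ has a parent $B'$ in layer $j-1$.
3. In layers $j<J$, let $t_B$ be the left endpoint of $B$. In layer $J$, let $t_B$ be the leftmost maximizer over $B$ of
$$\tilde g_r(t)=w^{-1}\big(\#\{\text{pilot }X\le t\}-\#\{\text{pilot }Y\le t+\Delta\}\big).$$
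4. Put $I_B=(-\infty,t_B]$ in layer 1 and $I_B=(t_{B'},t_B]$ in the other layers. Let $U_B$ and $V_B$ count the regime's main observations with $X\in I_B$ and $Y-\Delta\in I_B$, respectively.
5. With $\zeta_1=2\Delta$ and $\zeta_j=0$ for $j\ge2$, compute $W_j=\sum_B\Psi_{d_j}(U_B,V_B,\zeta_j)$. The sum runs over layer $j$ of all regimes.
6. Return "Violation" if and only if
$$S:=\sum_{j=1}^J\big(4(W_j)_+/R\big)^{1/d_j}>2\Delta+3\gamma/8.$$

The full test runs Algorithm 1 twice, exchanging the classes in the second run. It rejects if either run reports a violation.

### 5.2 Analysis of Arbitrary Tests

Our main result limits the gain of every test. All proofs are in Appendix C.

**Theorem 1 (Lower Bound).** *Under Assumptions 1 and 2,*

$$n^*\ge\frac1{1008}\cdot\frac{\sigma^2}{\mu^2}\cdot\frac R\Gamma .$$

*This holds even if every $P_r$ is known to be uniform on $[0,\sigma]$. For $\Delta>0$ and $\beta=\operatorname{arccosh}\rho$,*

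$$2\sqrt{\beta\log R}-3\beta-\log2\ \le\ \log\Gamma\ \le\ 2\sqrt{\beta\log R}.\tag{3}$$

The leaks in the proof appear at the levels $(2i-1)/(2N)$, $i=1,\dots,N$, for some $N\le7\Gamma$. The bound therefore also holds if, as in SILENT, the hypotheses use a finite set of levels, provided it contains these.

### 5.3 Analysis of the Proposed Test

**Theorem 2 (Upper Bounds).** *Let Assumptions 1 and 2 hold.*

*(a) For each $a>0$ there is $C_a$ such that, for all sufficiently large $R$ and all $\rho\in[R^a,\infty]$,*

$$n^*\le C_a\,\frac{\sigma^2}{\mu^2}\cdot\frac R\Gamma .$$

*(b) For each $\varepsilon\in(0,1)$, if $R$ and $\rho$ both exceed a constant depending only on $\varepsilon$, then*

$$n^*\le\frac{\sigma^2}{\mu^2}\cdot\frac R{\Gamma^{1-\varepsilon}} .$$

*(c) For each fixed $\rho\in(1,\infty)$ there is $C_\rho$ such that, for all sufficiently large $R$,*

$$n^*\le C_\rho\,\frac{\sigma^2}{\mu^2}\,R\,e^{-\kappa\sqrt{\log R}},\qquad \kappa=\tfrac12\sqrt{\log\tfrac{\rho+7}8}.$$

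Together, the two theorems answer RQ1 and RQ2.

**Corollary 1 (Optimal Sample Size).** *Let Assumptions 1 and 2 hold, and let $R\to\infty$.*

*(a) If $\rho\in(1,\infty)$ is fixed, then $n^*=(\sigma/\mu)^2R\exp(-\Theta_\rho(\sqrt{\log R}))$.*

*(b) If $\rho\to\infty$ and $\rho=R^{o(1)}$, then $n^*=(\sigma/\mu)^2R\exp\big(-(2+o(1))\sqrt{\log\rho\,\log R}\big)$.*

*(c) If $\rho=R^a$ with fixed $a>0$, and $d$ is the least even $d\ge2$ with $a\ge1/(d^2+2d-2)$, then*

$$n^*=\Theta_a\Big((\sigma/\mu)^2\,(R/\rho^{d-2})^{1-1/d}\Big).$$

*(d) If $\Delta=0$, then $n^*=\Theta\big((\sigma/\mu)^2\sqrt R\big)$.*

For RQ3 we let $R$ grow without restriction, so we drop Assumption 2.

**Theorem 3 (Shortest Usable Regime).** *Let Assumption 1 hold and $0<\Delta<\mu\le\sigma$.*

*(a) If $m\le\log(\sigma/(42\mu))/\operatorname{arccosh}\rho$, no reliable test exists for any $R$.*

*(b) If $m\ge3+\log(256\sigma/\gamma)/\log((\rho+7)/8)$, a reliable test exists for all sufficiently large $R$.*

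## 6 Illustration of Contributions

**Varying Parameters.** Table 1 lists the first phases of Corollary 1.

*Table 1: Optimal sample size under Assumptions 1 and 2.*

| Ratio $\rho=\mu/\Delta$ | Critical moment $d$ | Order of $n^*\mu^2/\sigma^2$ |
|---|---|---|
| $\infty$, or $R^a$ with $a\ge1/6$ | 2 | $R^{1/2}$ |
| $R^a$ with $1/22\le a\le1/6$ | 4 | $R^{3/4}\rho^{-3/2}$ |
| $R^a$ with $1/46\le a\le1/22$ | 6 | $R^{5/6}\rho^{-10/3}$ |
| $R^a$ with $1/78\le a\le1/46$ | 8 | $R^{7/8}\rho^{-21/4}$ |
| fixed | $\Theta(\sqrt{\log R})$ | $R\,e^{-\Theta(\sqrt{\log R})}$ |

**A Concrete Pair of Systems.** Take $\mu=20$ and $\Delta=5$ cycles, as in the Kyberslash evaluation of [6]. With $d=4$ and $\lambda=3$, the construction of Appendix A needs $186$ cells. In each regime, the negligible system displaces on average $48$ cells by $\pm5$ cycles. The leaking system displaces on average $3$ cells by $\pm20$ cycles. Since $48\cdot5^2=3\cdot20^2$ and the signs are symmetric, the displacements first differ in their fourth moment.

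**Shifts and Local Leaks.** The power analysis of SILENT distinguishes shifts from leaks confined to some quantiles. With many regimes, this distinction can change the exponent of $R$. If $\mu\ge2\Delta$ and all relevant leaks are shifts, then $O(R+\sqrt R\,\sigma^2/\mu^2)$ measurements suffice (Appendix B).

**Limitations.** The lower bound needs leaks whose quantiles vary between regimes. It does not contradict the stationary guarantees of [6], and we do not claim that a particular real system attains it. The upper bounds use independence and known change points. We have not optimized constants or evaluated the test experimentally.

## 7 Related Work

**Relevant Hypotheses.** Dette and Wied [4] test for relevant changes in time series. Heinrichs [10] tests whether a non-stationary series has a period that is stable up to a tolerance. In those works the changes are the object of the test, whereas we compare two classes in spite of them.

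**Distribution Testing.** Garg et al. [8] test the average of non-identical distributions. The square-root cost of combining many exact hypotheses is classical [11], and we include $\Delta=0$ as a baseline.

**Statistical Techniques.** Priors that match moments while placing mass outside an interval come from [12] and are also used in [1]. Expanding a $\chi^2$-divergence in moment differences is standard; see Cai and Low [2]. Estimating even norms by unbiased polynomials goes back at least to Lepski et al. [15], and such norms are used for tolerant testing in [11, 13]. Lemma 3 is a Poisson version of that method. Diakonikolas et al. [5] apply quadratic tests on nested interval partitions. What we add is the joint choice of resolution and degree, and the sample sizes that follow from it.

## 8 Conclusion

In our model, knowing when a system changes does not restore the sample size of a stationary test. When noise dominates and leaks may move between quantiles, a threshold that is any fixed fraction of the leak raises the cost of $R$ regimes from $\sqrt R$ to $R^{1-o(1)}$. Avoiding this cost requires a more stable setup, a polynomially smaller threshold, or an assumption on the shape of the leak.

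**Future Work.** For fixed $\rho$, the constant in front of $\sqrt{\log R}$ remains open. Corollary 1(b) identifies it only as $\rho\to\infty$. It would also be useful to obtain matching tests for unknown change points and for dependence within regimes.

## References

[1] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.* 12, 2018.

[2] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[3] C. L. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[4] H. Dette, D. Wied. Detecting relevant changes in time series models. *J. R. Stat. Soc. B* 78, 2016.

[5] I. Diakonikolas, D. M. Kane, V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.

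[6] M. Dunsche, P. Bastian, M. Maehren, N. Erinola, R. Merget, N. Bissantz, H. Dette, J. Schwenk. SILENT: A new lens on statistics in software timing side channels. arXiv:2504.19821, 2025.

[7] M. Dunsche et al. With great power come great side channels: Statistical timing side-channel analyses with bounded type-1 errors. *USENIX Security*, 2024.

[8] S. Garg, C. Pabbaraju, K. Shiragur, G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

[9] M. Ge, Y. Liu. Time-uniform dependent central limit theory. arXiv:2610.29288, 2026.

[10] F. Heinrichs. Testing for stable intervals in non-stationary time series. arXiv:2608.24194, 2026.

[11] Y. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30, 2002.

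[13] L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[14] P. C. Kocher. Timing attacks on implementations of Diffie-Hellman, RSA, DSS, and other systems. *CRYPTO*, 1996.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[17] O. Reparaz, J. Balasch, I. Verbauwhede. Dude, is my code constant time? Cryptology ePrint Archive, 2016/1123.

## A Generating Hard Instances

Throughout the appendices we rescale time so that $\sigma=1$. Fix an even $d\ge2$ with $T:=T_{d-2}(\rho)<\infty$, a number $\lambda\ge1$, and an integer $N$ with

$$2\lambda T\le N\le 1/(6\mu).\tag{4}$$

**Timing Distributions.** Let $P$ be uniform on $[0,1]$, and put $\phi(x)=(\min\{3x,1,3-3x\})_+$. For $\theta\in[-\mu,\mu]^N$, let $Q_\theta$ have distribution function

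$$G_\theta(t)=t+\sum_{i=1}^N\theta_i\,\phi(Nt-i+1),\qquad t\in[0,1].$$

Its density takes the values $1$ and $1\pm3N\theta_i\in[1/2,3/2]$, so $Q_\theta\in\mathcal D_1$.

At level $u=G_\theta(t)$, the quantiles of $P$ and $Q_\theta$ differ by $G_\theta(t)-t$. Hence

$$L(P,Q_\theta)=\max_i|\theta_i|.$$

At level $u_i=(2i-1)/(2N)$ the difference is exactly $\theta_i$, because $u_i-\theta_i$ lies in the middle third of cell $i$.

**Matching Moments.** We construct a symmetric signed measure $\omega$ on $[-\Delta,\Delta]$ with total variation $\|\omega\|\le T$. For $d=2$, take $\omega=\delta_0$.

Otherwise, put $D=d-2$ and let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $x_i=\Delta\cos(i\pi/D)$. Since $\mu>\Delta$, the sign of $\ell_i(\mu)$ is $(-1)^i=T_D(x_i/\Delta)$. Interpolating $T_D(x/\Delta)$ therefore gives $\sum_i|\ell_i(\mu)|=T$. Take

$$\omega=\tfrac12\sum_{i=0}^D\ell_i(\mu)(\delta_{x_i}+\delta_{-x_i}).$$

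In both cases, $\tau=\frac12(\delta_\mu+\delta_{-\mu})-\omega$ satisfies

$$\int x^j\,d\tau=0\quad(0\le j<d),\qquad \Big|\int x^j\,d\tau\Big|\le2^{d-1}\mu^j\quad(j\ge d).\tag{5}$$

The equalities follow from interpolation for $j\le d-2$ and from symmetry for $j=d-1$. For $j\ge d$, the absolute value is at most $\mu^j+T\Delta^j\le(1+2^{d-2})\mu^j$ by (1).

**Two Random Systems.** Put $p=\lambda/N$ and let $\omega^+$ be the positive part of $\omega$. Define

$$\nu_0=p\,\omega^++(1-p\|\omega^+\|)\,\delta_0,\qquad \nu_1=\nu_0+p\,\tau .$$

By (4), $p\|\omega^+\|\le1/2$. Thus both are probability measures and $\nu_0\ge\frac12\delta_0$. The measure $\nu_0$ is supported on $[-\Delta,\Delta]$, and $\nu_1$ gives mass $p$ to $\{-\mu,\mu\}$.

In *system $e$*, for $e\in\{0,1\}$, regime $r$ uses the pair $(P,Q_{\theta^{(r)}})$. All $RN$ coordinates $\theta^{(r)}_i$ are drawn independently from $\nu_e$. System 0 always satisfies $H_0$. In system 1, each regime has leak size $\mu$ with probability $1-(1-p)^N\ge1-e^{-\lambda}$.

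## B Illustration for Shifts

Let $\mu\ge2\Delta$, and let $\vartheta_r$ be the difference of the means of $P_r$ and $Q_r$. Integrating the quantile functions gives $|\vartheta_r|\le L(P_r,Q_r)$. So $H_0$ implies $\sum_r\vartheta_r^2\le R\mu^2/4$. Shifts of size at least $\mu$ in half of the regimes imply $\sum_r\vartheta_r^2\ge R\mu^2/2$.

For $m\ge2$, split each regime in two and multiply the two empirical mean differences. The product is unbiased for $\vartheta_r^2$ and has variance $O(\vartheta_r^2/m+1/m^2)$. By Chebyshev's inequality, comparing the sum of the products with $3R\mu^2/8$ is reliable once $m\ge C/(\mu^2\sqrt R)$, for an absolute constant $C$.

## C Proofs

### C.1 Lower Bounds

**Lemma 1.** *Let $\mathbb P_0,\mathbb P_1$ be the laws of the data in the two systems of Appendix A.*

*(a) If $m<d$, then $\mathbb P_0=\mathbb P_1$.*

*(b) If $m\ge4\log(2R)$ and $z:=48mN\mu^2\le1$, then $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\lambda\sqrt{Rz^d/N}$.*

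*Proof.* (a) The joint density of a regime's observations is a polynomial of degree at most $m$ in $\theta$. By independence of the coordinates and (5), its expectation is the same in both systems.

(b) The $X$-observations carry no information. First suppose that each regime supplies an independent $\operatorname{Poi}(2m)$ number of $Y$-observations. The data in the $RN$ cells are then independent.

Given its coordinate $\theta$, cell $i$ contains a Poisson process of intensity $2m(1+\theta\psi)$, where $\psi(t)=N\phi'(Nt-i+1)$. We have $\int\psi=0$ and $\int\psi^2=6N$. The likelihood ratio with respect to $\theta=0$ is $\Lambda_\theta=\prod_y(1+\theta\psi(y))$, with the product over the points in the cell. Writing $\mathbb E_*$ for expectation at $\theta=0$, the Poisson product formula gives

$$\mathbb E_*[\Lambda_\theta\Lambda_{\theta'}]=\exp(12mN\theta\theta').$$

Let $\bar\Lambda_e=\int\Lambda_\theta\,d\nu_e(\theta)$. Since $\nu_0\ge\frac12\delta_0$, we have $\bar\Lambda_0\ge1/2$. The $\chi^2$-divergence for one cell is therefore

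$$\begin{aligned}
\mathbb E_*\frac{(\bar\Lambda_1-\bar\Lambda_0)^2}{\bar\Lambda_0}
&\le2p^2\sum_{j\ge0}\frac{(12mN)^j}{j!}\Big(\int x^j\,d\tau\Big)^2\\
&\le2p^2\,4^{d-1}\sum_{j\ge d}\frac{(z/4)^j}{j!}\ \le\ \frac{p^2z^d}2 .
\end{aligned}$$

Here we used (5) and $\sum_{j\ge d}y^j/j!\le y^de^y/d!\le y^d$ for $0\le y\le1/4$.

Kullback–Leibler divergence is at most $\chi^2$-divergence and adds over cells. By Pinsker's inequality, the two Poisson experiments have total variation distance at most $\frac\lambda2\sqrt{Rz^d/N}$.

The sample sizes are independent of the coordinates $\theta_i^{(r)}$. By a Chernoff bound, all of them are at least $m$ with probability at least $1-Re^{-m/4}\ge1/2$. Conditionally on this event, the first $m$ observations of each regime are distributed as in the original experiment. The original distance is thus at most twice the Poisson distance. ∎

**Proof of Theorem 1.** Take $\lambda=3$. In system 1, the expected fraction of regimes without a leak of size $\mu$ is at most $e^{-3}<0.05$. By Markov's inequality, $H_1$ holds with probability at least $0.9$. A reliable test therefore rejects with probability at least $0.81$ in system 1 and at most $0.1$ in system 0. It can exist only if

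$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge0.71.\tag{6}$$

Let $d$ attain the minimum in (2). From $T^{1/2}\le\Gamma\le R^{1/2}$ we get $T\le R$, and hence $\Gamma=T(R/T)^{1/d}\ge T$. Put

$$N=\lceil6T\rceil\le7T,\qquad m=\Big\lfloor\frac1{1008\,\mu^2\Gamma}\Big\rfloor .$$

Assumption 2 implies (4). Since $(\Gamma+\log R)^2\ge4\Gamma\log R$, it also implies

$$1/(\mu^2\Gamma)\ge40000\log R,\tag{7}$$

so $m\ge4\log(2R)$. Moreover,

$$z\le\frac{T}{3\Gamma}=\frac13(T/R)^{1/d}\le1.$$

Lemma 1(b) gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le3\sqrt{3^{-d}/6}\le6^{-1/2}$, which violates (6). No reliable test exists for this $m$ or any smaller one. Hence $m^*\ge m+1$, which proves the bound.

For (3), the bounds (1) show that the logarithm of the $d$-th term of (2) lies in $[f(d)-\log2,\,f(d)]$, where

$$f(d)=\frac{\log R}d+\beta\Big(d-3+\frac2d\Big).$$

Every $d$ satisfies $f(d)\ge2\sqrt{\beta\log R}-3\beta$. Rounding $\sqrt{\log R/\beta}$ up to an even integer gives a $d$ with $f(d)\le2\sqrt{\beta\log R}$. ∎

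### C.2 Upper Bounds

We first translate quantile differences into differences of distribution functions.

**Lemma 2.** *Let $P,Q\in\mathcal D_1$ have distribution functions $F,G$, let $\gamma\le1$, and put $g(t)=F(t)-G(t+\Delta)+2\Delta$.*

*(a) If $L(P,Q)\le\Delta$, then $|g|\le2\Delta$ everywhere.*

*(b) If $q_u^Q-q_u^P\ge\mu$ for some $u$, then $g(t^*)\ge2\Delta+\gamma/2$ for some $t^*$ in the support of $P$.*

*Proof.* (a) Coupling by quantiles gives $F(t)\le G(t+\Delta)\le F(t+2\Delta)\le F(t)+4\Delta$.

(b) Both quantile functions are 2-Lipschitz. If $u\ge1/2$, take $t^*=q_u^P$. Then $t^*+\Delta\le q_u^Q-\gamma\le q^Q_{u-\gamma/2}$. If $u<1/2$, take $t^*=q^P_{u+\gamma/2}$. Then $t^*+\Delta\le q_u^P+\mu\le q_u^Q$. In both cases $F(t^*)-G(t^*+\Delta)\ge\gamma/2$. ∎

Next, we bound the estimation error of one layer.

**Lemma 3.** *For $i=1,\dots,M$, let $U_i\sim\operatorname{Poi}(wp_i)$ and $V_i\sim\operatorname{Poi}(wp_i')$ be independent of each other, with $v_i:=(p_i+p_i')/w\le v$. Suppose the pairs $(U_i,V_i)$ split into mutually independent groups of size at most $b$. For even $d\ge2$, put*

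$$h_i=p_i-p_i'+\zeta,\qquad A=\Big(\sum_ih_i^d\Big)^{1/d},\qquad W=\sum_i\Psi_d(U_i,V_i,\zeta).$$

*Then $\mathbb E|W_+^{1/d}-A|\le\sqrt2\,\eta$, where $\eta=d\sqrt{bv}\,M^{1/(2d)}$.*

*Proof.* Let $\Phi_i(x)=e^{\zeta x}(1+x/w)^{U_i}(1-x/w)^{V_i}$. The Poisson generating function gives

$$\mathbb E\,\Phi_i(x)=e^{h_ix},\qquad \mathbb E[\Phi_i(x)\Phi_i(y)]=e^{h_i(x+y)+v_ixy}.$$

Differentiating at zero shows that $\Psi_d(U_i,V_i,\zeta)$ has mean $h_i^d$ and variance

$$\sum_{l=1}^d\frac{v_i^l}{l!}\Big(\frac{d!}{(d-l)!}\Big)^2h_i^{2d-2l}\le\sum_{l=1}^d\frac{(d^2v)^l}{l!}h_i^{2d-2l}.$$

We have $\sum_ih_i^{2d-2l}\le M^{l/d}A^{2d-2l}$. For $l\le d/2$ this follows from monotonicity of norms. For $l>d/2$, Hölder's inequality gives the factor $M^{2l/d-1}\le M^{l/d}$. Dependence within groups costs at most a factor $b$ in the variance. Therefore

$$\operatorname{Var}W\le\sum_{l=1}^d\frac{\eta^{2l}A^{2d-2l}}{l!}\le2\eta^2\max\{A,\eta\}^{2d-2}.$$

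If $A\ge\eta$, use $|W_+^{1/d}-A|\le|W-A^d|/A^{d-1}$. If $A<\eta$, use $|W_+^{1/d}-A|\le|W-A^d|^{1/d}$. Since $\mathbb EW=A^d$, Jensen's inequality gives the claim in both cases. ∎

The following guarantee holds for any choice of layers and degrees.

**Lemma 4.** *Let $\gamma\le1$. Suppose that $\Delta=0$ or*

$$8(4N_1)^{1/d_1}+16\sum_{j=2}^J(4N_j)^{1/d_j}\le\rho+7.\tag{8}$$

*Put $\Gamma_j=R^{1/d_j}N_j^{1-1/d_j}$ and $\mathcal E=N_J^{-1/2}+b\sum_{j=1}^Jd_j\Gamma_j^{-1/2}$. The test of Section 5.1 is reliable if*

$$m\ge\max\big\{(6400\,\mathcal E/\gamma)^2,\ 6\log(200R)\big\}.$$

*Proof.* We analyze one run with an unlimited supply of observations. The actual run agrees with it unless Step 1 aborts. That has probability at most

$$2R\,\mathbb P(\operatorname{Poi}(m/2)\ge m)\le2Re^{-m/6}\le0.01.$$

Let $g_r$ be the function of Lemma 2 for regime $r$. For a cell $B$ of that regime, put $h_B=g_r(t_B)$ in layer 1 and $h_B=g_r(t_B)-g_r(t_{B'})$ in the other layers. Define

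$$S^\circ=\sum_{j=1}^J\Big(\frac4R\sum_{B\text{ in layer }j}h_B^{d_j}\Big)^{1/d_j},$$

where the inner sum runs over all regimes.

*Estimation error.* Condition on the windows and the pilot samples. Within a layer $j\ge2$ of one regime, intervals $I_B$ with different parents are disjoint. In layer 1, each regime has $b$ cells. So the $RN_j$ pairs of counts in layer $j$ form independent groups of size $b$.

For $j\ge2$, the interval $I_B$ has length at most $4b/N_j$. As densities are at most 2, Lemma 3 applies with $v=64b/(mN_j)$. This value is also valid in layer 1, where $v_i\le8/m$. Hence

$$\mathbb E|S-S^\circ|\le\sum_j(4/R)^{1/d_j}\,\frac{8\sqrt2\,b\,d_j\,(RN_j)^{1/(2d_j)}}{\sqrt{mN_j}}\le\frac{32b}{\sqrt m}\sum_jd_j\Gamma_j^{-1/2}.\tag{9}$$

*Under $H_0$.* By Lemma 2(a), $|h_B|\le2\Delta$ in layer 1 and $|h_B|\le4\Delta$ elsewhere. By (8), or trivially if $\Delta=0$, we get $S^\circ\le2\Delta+\gamma/4$. A violation thus requires $S-S^\circ>\gamma/8$. The right side of (9) is at most $\gamma/200$, so this has probability at most $0.04$. The two runs together have type-1 error at most $0.08$.

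*Under $H_1$.* For one of the two runs, Lemma 2(b) applies to a set $\mathcal R$ of at least $R/4$ regimes. For $r\in\mathcal R$, the point $t_r^*$ lies in the window, since the support of $P_r$ has length at most 2. Let $B_r$ be a cell of layer $J$ containing it.

Given the window, let $Z_r(t)$ be the increment of $\tilde g_r-g_r$ from the left endpoint of $B_r$ to $t\in B_r$. This process is centered and has independent increments. Its variance is at most $64/(mN_J)$. Doob's $L^2$ inequality gives $\mathbb E\sup|Z_r|\le16/\sqrt{mN_J}$. Because $t_{B_r}$ maximizes $\tilde g_r$ on $B_r$,

$$g_r(t_{B_r})\ge2\Delta+\gamma/2-2\sup|Z_r|.$$

The left side equals the sum of $h_B$ over $B_r$ and its ancestors. Average over $\mathcal R$ and apply the power mean inequality in each layer. This yields

$$S^\circ\ge2\Delta+\gamma/2-\xi,\qquad \xi=\frac2{|\mathcal R|}\sum_{r\in\mathcal R}\sup|Z_r|.$$

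The run misses the leak only if $|S-S^\circ|+\xi\ge\gamma/8$. This sum has expectation at most $32\mathcal E/\sqrt m\le\gamma/200$. Including the probability of aborting, the type-2 error is at most $0.05$. ∎

**Proof of Theorem 2.** For parameters satisfying the condition of Lemma 4, that lemma and (7) give

$$m^*\le(6400\,\mathcal E/\gamma)^2+1/(\mu^2\Gamma).\tag{10}$$

In each part we choose a number $s>1$ and let $d_j$ be the least even $d\ge2$ with $4N_j\le s^d$. Then

$$s^{d_j-2}\le4N_j\le s^{d_j}.\tag{11}$$

(a) Take $b=2$ and $J=\lceil\log_2\Gamma\rceil$, so that $\Gamma\le N_J\le2\sqrt R$. If $\Delta=0$, simply take all $d_j=2$. Then $\Gamma_j=2^{j/2}\Gamma$ and $\mathcal E=O(\Gamma^{-1/2})$.

Otherwise, fix an even $D\ge2/a$ and put $s=\rho/(16D^2)$. For large $R$ we have $s\ge R^{a/2}$ and $s^D\ge R\ge4N_J$. So every $d_j$ is at most $D$.

The layers with a given degree $d$ contribute a geometric series:

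$$\sum_{j:\,d_j=d}(4N_j)^{1/d}\le\frac s{1-2^{-1/d}}\le2ds.$$

Summing over even $d\le D$ gives at most $D^2s=\rho/16$. This proves (8).

By (1) and (11), $N_j\ge c\,T_{d_j-2}(\rho)$ with $c=\frac14(32D^2)^{-D}$. Hence $\Gamma_j\ge c\,\Gamma$. Among layers of equal degree, $\Gamma_j$ grows by a factor of at least $\sqrt2$ per layer. Summing at most $D/2$ geometric series gives $\mathcal E=O_a(\Gamma^{-1/2})$. As $\gamma\ge\mu/2$ for large $R$, the claim follows from (10).

(b) The case $\rho=\infty$ follows from (a), so let $\rho$ be finite. Fix an integer $J\ge4/\varepsilon$, and take $b=\lceil\Gamma^{1/J}\rceil$ and $s=\rho/(16J)$. Then (11) implies (8).

For large $\rho$, we have $s\ge\max\{e,(2\rho)^{1-1/J}\}$. Since $\Gamma\le N_J\le2^J\Gamma$, it follows that $d_j=O_J(1+\log\Gamma)$. By (1) and (11), $4N_j\ge T_{d_j-2}(\rho)^{1-1/J}$, so $\Gamma_j\ge\frac14\Gamma^{1-1/J}$. Therefore

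$$\mathcal E^2=O_J\big(\Gamma^{-1+3/J}(1+\log\Gamma)^2\big).$$

By (1) and (2), $\Gamma\ge\min\{\sqrt R,\rho\}$. For large $R$ and $\rho$, one more factor $\Gamma^{1/J}$ thus absorbs the logarithm and all constants in (10).

(c) Take $J=1$, $b=\lceil e^{\kappa\sqrt{\log R}}\rceil$ and $s=(\rho+7)/8$. Then (11) implies (8). Since $\log s=4\kappa^2$,

$$d_1=\frac{\sqrt{\log R}}{4\kappa}+O_\rho(1),\qquad \Gamma_1\ge R^{1/d_1}=\Omega_\rho(b^4).$$

Thus $\mathcal E\le b^{-1/2}+O_\rho(d_1/b)=O_\rho(b^{-1/2})$. Moreover, $\log s\le\beta$, so (3) gives $\Gamma=\Omega_\rho(b)$. Insert both bounds into (10) and use $\gamma=\mu(1-1/\rho)$. ∎

### C.3 Consequences

**Proof of Corollary 1.** Part (a) follows from Theorems 1 and 2(c).

In part (b), $\beta\sim\log\rho$ and $\beta=o(\log R)$. So (3) gives $\log\Gamma\sim2\sqrt{\log\rho\,\log R}$, and Theorems 1 and 2(b) apply.

In parts (c) and (d), Theorems 1 and 2(a) show that $n^*$ has order $R/(\mu^2\Gamma)$. For $\Delta=0$, we have $\Gamma=\sqrt R$. For $\rho=R^a$, (1) gives $\Gamma=\Theta_a(R^{\min_d\varphi(d)})$, where

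$$\varphi(d)=\frac{1+a(d-1)(d-2)}d.$$

Finally, $\varphi(d+2)\ge\varphi(d)$ holds exactly when $a(d^2+2d-2)\ge1$. The least even $d$ with this property is therefore a minimizer. ∎

**Proof of Theorem 3.** (a) Let $d$ be the least even integer above $m$. Then $T_{d-2}(\rho)\le e^{\beta m}\le1/(42\mu)$. So (4) holds with $\lambda=3$ and $N=\lceil6T_{d-2}(\rho)\rceil$. Lemma 1(a) gives $\mathbb P_0=\mathbb P_1$ for every $R$, which violates (6).

(b) Put $s=(\rho+7)/8$. By assumption there is an even $d\le m-1$ with $s^d\ge256/\gamma$. In each regime, draw $t_r$ uniformly from $[X_{r,1}-2,X_{r,1}+2]$ and compute

$$\Pi_r=\prod_{i=2}^{d+1}\big(\mathbf 1\{X_{r,i}\le t_r\}-\mathbf 1\{Y_{r,i}\le t_r+\Delta\}+2\Delta\big).$$

These variables are independent and bounded in absolute value by $3^d$. They satisfy $\mathbb E\,\Pi_r=\mathbb E\,g_r(t_r)^d\ge0$. Under $H_0$, Lemma 2(a) shows that their average has mean at most $(2\Delta)^d$.

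Under $H_1$, for one ordering of the classes, Lemma 2(b) applies to at least $R/4$ regimes. Each $g_r$ is 2-Lipschitz. In these regimes, therefore, $g_r\ge2\Delta+\gamma/4=2\Delta s$ on a part of the window of length at least $\gamma/8$. The average then has mean at least

$$\frac14\cdot\frac\gamma{32}\,(2\Delta s)^d\ge2(2\Delta)^d.$$

Reject if, for either ordering, the average exceeds $\frac32(2\Delta)^d$. By Hoeffding's inequality, both errors tend to zero uniformly as $R\to\infty$. ∎
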